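# A Short Proof of the Restricted-Focus-of-Attention Learnability of (n−1)-Decision Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Birkendorf, Dichterman, Jackson, Klasner and Simon proved that $(n-1)$-decision lists can be learned properly, under every distribution, when one of the $n$ attributes of each example is hidden. Their sample size is $O((N\log^3N/\epsilon)\log(N/\delta))$, where $N=2^n$. We give a short proof of this theorem. Each instance is classified by one alternating sum of square roots of observed counts, and the classification works because the corresponding noise-free sum telescopes. A second look at the same sum saves a factor of $\log N$. We also obtain their contrasting hardness theorem, for all parameters, from one explicit pair of distributions.

## 1 Introduction

Suppose that one attribute must be erased from each classified record before we may read it. We then know the classification, but not which of two possible records it belongs to. If the frequencies of the records are unknown as well, can we still learn to classify complete records?

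This is the case $k=n-1$ of the *$k$-Restricted-Focus-of-Attention ($k$-RFA)* model of Ben-David and Dichterman [BDD93], who observed that such a learner cannot tell parity from its complement. Birkendorf, Dichterman, Jackson, Klasner and Simon [BDJKS96, Theorem 4.3] showed that this is the only obstacle: the class $(n-1)$-DL, which consists of all other Boolean functions, is properly $(n-1)$-RFA learnable. They set this against a hardness theorem which implies that $k$-DL is not $k$-RFA learnable for $1\le k\le n-2$.¹

Their algorithm `EDGE` regards an observation as a labeled edge of the Boolean cube. It spreads a hypothesis outward from one edge, sorting the edges of each layer into three categories by a threshold that grows from layer to layer. New labels are inferred from earlier, possibly incorrect, ones. The analysis is therefore an induction over the layers, with cases for the categories and a chain of multiplicative estimates at each step.

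We keep three ingredients of their work: observations are edges, the target is constant on some edge, and an edge seen with both labels has oppositely labeled endpoints. The new step is to notice that on an edge of the last kind, the *square root* of an expected count is a sum of two vertex terms. Such terms can be recovered by the familiar device of an alternating sum along a path. The square root of a binomial count also has an error that is bounded independently of its mean, a fact going back to Okamoto [Oka59]. Each instance can thus be classified separately, with one threshold and no induction.

Section 3 contains this proof, preceded by a direct proof of the hardness theorem. The appendix derives the tail bound and the improved sample size. No result of [BDJKS96] is used in the proofs.

¹ A journal version appeared as [BDJKS98]. We did not have its full text, so theorem numbers and comparisons refer to the preliminary version.

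## 2 Definitions

### 2.1 The Learning Model

Fix an unknown target $f:\{0,1\}^n\to\{0,1\}$ and an unknown distribution $D$ on $\{0,1\}^n$, and put $N=2^n$. In a call to the *$k$-RFA oracle*, the learner names $k$ coordinates. The oracle draws a fresh $x$ from $D$ and reveals these coordinates together with $f(x)$.

A hypothesis $h$ is *$\epsilon$-good* if $\Pr_{x\in D}[h(x)\ne f(x)]<\epsilon$. A class is *$k$-RFA learnable* if some algorithm using this oracle outputs an $\epsilon$-good hypothesis with probability at least $1-\delta$, for every $f$ in the class, every $D$, and all $0<\epsilon,\delta\le1$. The algorithm is given $\epsilon$, $\delta$, $n$ and the size of $f$. It is *proper* if its hypothesis belongs to the class.

An *edge in direction $i$* is a pair of instances that differ only in coordinate $i$. An $(n-1)$-RFA call that hides coordinate $i$ returns $f(x)$ and the edge through $x$ in direction $i$. The *distance* from an instance to an edge is the Hamming distance to the nearer endpoint. It is at most $n-1$.

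### 2.2 Decision Lists

A *$k$-decision list* [Riv87] is a sequence of items $(t_1,b_1),\dots,(t_s,b_s)$. Each $t_i$ is a conjunction of at most $k$ literals, each $b_i$ is a bit, and $t_s=1$. The value of the list at $x$ is the bit of the first item whose term $x$ satisfies. The class of these functions is $k$-DL. Lists whose bit sequence changes at most $j$ times give the subclass $j$-alt-$k$-DL.

The following description is noted, in an equivalent form, in [BDJKS96].

**Lemma 2.1** *A function belongs to $(n-1)$-DL if and only if it is constant on some edge.*

**Proof:** The first satisfiable term of an $(n-1)$-decision list omits a variable, so it holds on a whole edge. The function is constant there.

Conversely, let $h$ be constant on $e$, and identify each edge with the term of $n-1$ literals that defines it. Begin with the item $(e,h(e))$. Take the remaining instances $x$ in order of distance from $e$, and append $(\{x,y\},h(x))$, where $y$ is a neighbor of $x$ nearer to $e$. This is the first item that $x$ satisfies. Close the list with $(1,0)$. □

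### 2.3 Square Roots of Counts

We use the Chernoff bound in the following form (compare [Oka59]). The short derivation is in Appendix A.1.

**Lemma 2.2** *If $M$ is binomial with mean $\mu$ and $t>0$, then $\Pr[\,|\sqrt M-\sqrt\mu|>t\,]\le2\exp(-t^2)$.*

## 3 Distribution-free RFA Learnability of Decision Lists

### 3.1 Hardness for $(n-k)$-DL

The next statement is Theorem 4.1 of [BDJKS96], in the stronger form of their Corollary 4.2. It is not needed for Section 3.2. As they do, we exhibit two scenarios that the oracle cannot distinguish, and for $k=2$ our targets are those of their Theorem A.5. The distributions are obtained by applying the parity example of [BDD93] to each label separately.

**Theorem 3.1** *For $0\le k<n$, the class 2-alt-$(n-k)$-DL is **not** $(n-1-\lceil k/2\rceil)$-RFA learnable.*

**Proof:** Put $r=\lfloor k/2\rfloor$ and $\ell=n-k$, so that the learner sees $r+\ell-1$ coordinates. Write an instance as $(u,v,z)$ with $u,v\in\{0,1\}^r$ and $z\in\{0,1\}^\ell$. If $k$ is odd, the one remaining coordinate is irrelevant to the targets and is always drawn as $0$. For $c\in\{0,1\}$ let

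$$
f_c(u,v,z)=\begin{cases}1&\text{if }u\ne0,\\ 0&\text{if }u=0,\ v\ne0,\\ \mathrm{parity}(z)\oplus c&\text{if }u=v=0.\end{cases}
$$

A list for $f_c$ consists of the items $(u_i,1)$, then the items $(v_i,0)$, then the items $(z=\zeta,\,0)$ for all $\zeta$ of parity $c$, and finally $(1,1)$. So $f_c\in$ 2-alt-$\ell$-DL. Negating $z_1$ exchanges the two targets, so they have the same size.

To draw from $D_c$, choose a fair bit $b$. Set $v=0$ if $b=1$, and set $u=0$ if $b=0$. Draw the other $r+\ell$ bits uniformly, subject to their parity being $b\oplus c$. The resulting instance has $f_c$-value $b$. Given $b$, any $r+\ell-1$ of these bits are independent and uniform. Hence the distribution of every oracle answer is the same for both values of $c$, and so is the distribution of the learner's output.

Each of the $2^\ell$ instances $(0,0,z)$ has probability $2^{-r-\ell}$ under both distributions, and $f_0,f_1$ disagree on all of them. The errors of any hypothesis in the two scenarios therefore add up to at least $2^{-r}$. For $\epsilon=2^{-r-1}$, the learner fails in one of the scenarios with probability at least $1/2$. □

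For $k\ge2$ we have $r+\ell-1\ge\ell$. Thus $\ell$-DL is not $\ell$-RFA learnable for $1\le\ell\le n-2$.

### 3.2 Learning $(n-1)$-DL

We turn to the main result, Theorem 4.3 of [BDJKS96].

**Theorem 3.2** *There is a proper $(n-1)$-RFA learning algorithm for $(n-1)$-DL with sample size*

$$O\left(\frac{N\log^3N}{\epsilon}\log\frac N\delta\right).$$

**Proof:** Put $t=\lceil\sqrt{\ln(2nN/\delta)}\,\rceil$, and run the following algorithm with threshold $\theta=nt$.

> **Algorithm `PATH`**
>
> **Step 1:** Hide each coordinate in $m=\lfloor4N\theta^2/\epsilon\rfloor+1$ oracle calls. Let $M(e,b)$ be the number of times that edge $e$ is returned with label $b$. Call the pair $(e,b)$ *missing* if $M(e,b)=0$.
>
> **Step 2:** For each instance $x$, choose a missing pair $(e,b)$ with $e$ nearest to $x$, breaking ties by a fixed order on the pairs. Take a shortest path $x=x_0,x_1,\dots,x_d\in e$, with edges $e_i=\{x_i,x_{i+1}\}$. Set
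> $$S(x)=\sum_{i=0}^{d-1}(-1)^i\sqrt{M(e_i,b)},\qquad h(x)=\begin{cases}b&\text{if }S(x)>\theta,\\ 1-b&\text{otherwise.}\end{cases}$$

The sample size $nm$ is as claimed. A missing pair exists because $f$ is constant on some edge. If $(e,b)$ is the first missing pair in the fixed order, then both endpoints of $e$ choose it, have an empty sum, and receive the label $1-b$. So $h\in(n-1)$-DL by Lemma 2.1.

Each count $M(e,b)$ is binomial. Denote its mean by $\mu(e,b)$, and put $Z(e,b)=|\sqrt{M(e,b)}-\sqrt{\mu(e,b)}|$. There are $nN$ pairs, so by Lemma 2.2 all of them satisfy $Z(e,b)\le t$ with probability at least $1-\delta$. Assume that they do.

Fix $x$, with its pair $(e,b)$ and its path, and define

$$a(y)=\begin{cases}\sqrt{mD(y)}&\text{if }f(y)=b,\\ 0&\text{otherwise.}\end{cases}$$

Then $\mu(\{y,y'\},b)=a(y)^2+a(y')^2$ for every edge $\{y,y'\}$. Each $e_i$ is nearer to $x$ than $e$ is, so it was seen with both labels. Hence $a$ vanishes at one of its endpoints, and

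$$\sqrt{\mu(e_i,b)}=a(x_i)+a(x_{i+1}).$$

The alternating sum of these $d$ numbers telescopes to $a(x)-(-1)^da(x_d)$, also when $d=0$. Since $(e,b)$ is missing, $a(x_d)\le\sqrt{\mu(e,b)}=Z(e,b)$. As $d+1\le n$, we obtain

$$|S(x)-a(x)|\ \le\ Z(e,b)+\sum_{i=0}^{d-1}Z(e_i,b)\ \le\ \theta.\tag{1}$$

If $f(x)\ne b$, then $a(x)=0$, so $S(x)\le\theta$ and $h(x)$ is correct. A mistake at $x$ therefore requires $f(x)=b$ and $S(x)\le\theta$. By (1), this gives $\sqrt{mD(x)}\le2\theta$, so $D(x)<\epsilon/N$. Summing over at most $N$ mistakes shows that $h$ is $\epsilon$-good. □

Corollary 4.4 of [BDJKS96] follows as well.

**Corollary 3.3** *Theorem 3.2 remains true if either parity or its complement, but not both, is added to the class.*

**Proof:** If no pair is missing, then $f$ changes along every edge. It must be the added function, which we output. Otherwise we run Step 2. Its analysis used the assumption $f\in(n-1)$-DL only to obtain a missing pair. □

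The error terms in (1) come from different directions, and hence from independent samples. Appendix A.2 uses this to lower the threshold.

**Theorem 3.4** *In Theorem 3.2 and Corollary 3.3, the sample size can be reduced to*

$$O\left(\frac{N\log^2N}{\epsilon}\log\frac N\delta\right).$$

## 4 Further Research

The class $(n-1)$-DL has VC dimension $N-1$. For $n\ge2$ and small $\epsilon,\delta$, even a learner who sees every attribute therefore needs $\Omega(N/\epsilon)$ examples [EHKV89]. For constant $\delta$, Theorem 3.4 exceeds this by a factor of $\log^3N$. Algorithm `PATH` consults a single path for each instance, although the cube offers many. It would be interesting to know how much of the gap can be closed by averaging over them.

## Appendix

## A Remaining Proofs

### A.1 Proof of Lemma 2.2

We may assume $\mu>0$. For every $s>0$ we have $\mathbf E[s^M]\le\exp(\mu(s-1))$. Apply Markov's inequality with $s=\alpha/\mu$. It bounds $\Pr[M\ge\alpha]$ for $\alpha>\mu$, and $\Pr[M\le\alpha]$ for $0<\alpha<\mu$, by

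$$\exp\big(\alpha-\mu+\alpha\ln(\mu/\alpha)\big)\le\exp\big(-(\sqrt\alpha-\sqrt\mu)^2\big).$$

The last step uses $\ln y\le2(\sqrt y-1)$. Now take $\sqrt\alpha=\sqrt\mu\pm t$. If $\sqrt\mu\le t$, the lower tail is empty and only the plus sign is needed. □

### A.2 Proof of Theorem 3.4

Put $L=\ln(3^nnN^2/\delta)$, and run `PATH` with $\theta=\lceil\sqrt{2nL}\,\rceil$. Let every shortest path flip its coordinates in increasing order, so that the path is determined by $x$ and $e$. Since $L=O(\log(N/\delta))$, the sample size $nm$ is as claimed. It suffices to show that, with probability at least $1-\delta$, the second inequality of (1) holds for all $nN^2$ triples $(x,e,b)$, whether or not $(e,b)$ is missing.

Fix a triple. Write $Z_i=Z(e_i,b)$ for $i<d$, and $Z_d=Z(e,b)$. A shortest path to $e$ repeats no direction and never uses the direction of $e$. Hence $Z_0,\dots,Z_d$ depend on disjoint sets of oracle calls and are independent. By Lemma 2.2,

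$$\mathbf E[\exp(Z_i^2/2)]\le1+\int_1^\infty2y^{-2}\,dy=3.$$

Markov's inequality gives

$$\Pr\Big[\sum_{i=0}^dZ_i^2>2L\Big]\le3^n\exp(-L)=\frac{\delta}{nN^2}.$$

Outside this event, $\sum_iZ_i\le\sqrt{2nL}\le\theta$ by the Cauchy–Schwarz inequality. A union bound over the triples completes the proof. □
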